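\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Sequential decoupling for Box--Jenkins models: root-$n$ rate in linear loops and efficiency under general feedback with finite-order excitation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least squares methods for stable, invertible Box--Jenkins models of known orders. The noise is a martingale difference sequence with constant conditional variance and uniformly integrable squares. The sequentially decoupling (SD) estimator of Mu starts from an ARX model of order $m$ with truncation error $d_m$. Its known error bound, $m/\sqrt n+d_m$, never reaches the parametric rate. We prove the bound $n^{-1/2}+m^{3/2}/n+d_m$ for $m\to\infty$, $m=o(\sqrt n)$. It holds in linear time-invariant loops whose external excitation has a spectrum bounded above and below, and in open loop for bounded input spectra that may vanish on whole bands. In closed loop with a narrow-band reference, we show that SD can be inconsistent. We therefore introduce a variant, again made of three least squares problems. With $m=\lceil\log^2n\rceil$, for instance, it is consistent under any causal feedback with bounded mean input power, provided that the part of the input not linearly explained by the noise is persistently exciting of order equal to the number of plant parameters. One Gauss--Newton step then makes it asymptotically equivalent to the prediction error method.
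\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Box--Jenkins models; Sequential decoupling; Nonlinear feedback; Persistent excitation; Asymptotic efficiency.}

\section{Introduction}

The Box--Jenkins (BJ) model describes a linear plant and its disturbance by two separately parametrized rational filters. Its standard estimator is the prediction error method (PEM), which is asymptotically efficient for Gaussian noise \cite{Ljung}. The PEM criterion is non-convex, and much work has gone into matching its accuracy by least squares (LS) alone.

Model reduction methods do this by first fitting an autoregressive model with exogenous input (ARX model) of high order $m$ to the $n$ samples. The Steiglitz--McBride methods of \cite{Zhu,Everitt} estimate the plant efficiently in open loop. Weighted null-space fitting (WNSF) \cite{WNSF} is efficient for the whole model, also in closed loop. Mu \cite{Mu} recently proposed the sequentially decoupling (SD) estimator, which obtains the plant and the noise model from two further regressions. The main theorem of \cite{Mu} bounds its error by $O_p(m/\sqrt n+d_m)$ when $m^{3+\epsilon}=o(n)$, where $d_m$ is the ARX truncation error. Balancing the two terms gives $\log n/\sqrt n$. One Gauss--Newton (GN) step is shown to give efficiency for orders up to $n^{1/4-\epsilon}$.

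Both \cite{WNSF} and \cite{Mu} rest on the ARX theory of \cite{LW}. They assume ten noise moments, linear time-invariant feedback, and a reference spectrum bounded away from zero. Liu, Wang and Mu \cite{LWM} have since bounded the error of the ARX coefficients by $O_p(\sqrt{m/n}+d_m)$ using $2+\epsilon$ conditional moments. This balances at $\sqrt{\log n/n}$, and it still requires linear time-invariant feedback and excitation at every frequency. These results leave out band-limited inputs, although low-pass excitation was the motivation for SD. They also leave out sums of sinusoids and saturating or adaptive controllers.

This paper makes three contributions. None of them needs a noise moment beyond uniformly integrable squares.
\begin{enumerate}[(i)]
\item Under the assumptions of \cite{Mu}, the SD error is in fact $O_p(n^{-1/2}+d_m)$. In open loop this remains true without a lower bound on the input spectrum (Theorem~\ref{t:sd}). In closed loop that bound cannot simply be dropped (Proposition~\ref{p:fail}).
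\item We give an innovation-based SD (ISD) estimator that does not need the ARX coefficients to be identifiable. It is consistent under any causal feedback with bounded mean input power and an excitation condition of finite order (Theorem~\ref{t:isd}). Neither the controller nor the reference has to be known. In open loop the required order is the smallest one compatible with a nonsingular limiting information matrix.
\item In these respective settings, one GN step gives asymptotic equivalence to the PEM when $d_m=o(n^{-1/4})$, for $m=o(\sqrt n)$ with SD and $m=o(\sqrt n/\log n)$ with ISD (Theorem~\ref{t:gn}). The Hessian condition assumed in \cite{Mu} is not needed.
\end{enumerate}

Several ingredients come from earlier work. That linear functionals of a long autoregression converge at the rate $n^{-1/2}$ is known under higher moments and a spectrum bounded below \cite{Berk,LR,LW}. Regression on estimated innovations is due to Durbin \cite{Durbin} and Hannan and Rissanen \cite{HR}, and it is used in closed-loop subspace identification \cite{QL}. Removing the noise-driven part of the input by a projection appears in \cite{FL}, where the reference is measured. The work closest to ISD is that of Huang and Guo \cite{HG}, who extended the Hannan--Rissanen method to nonstationary ARMAX feedback systems. Our first step follows their idea. Writing a BJ model in ARMAX form, however, adds parameters, and the result is not identifiable if the plant and the noise model share a pole. The second step of ISD avoids that embedding.

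Section~\ref{s:2} states the model, the assumptions and the two-step principle. Section~\ref{s:3} analyzes the ARX step. Section~\ref{s:4} presents the estimators and the main theorems, Section~\ref{s:5} gives examples, and Section~\ref{s:6} concludes. All proofs are in the appendices.

\medskip\noindent\textbf{Notation.}
Signals vanish for $t\le0$ and are identified with vectors in $\mathbb R^n$. We write $\ip{\cdot}{\cdot}$ for the inner product, $\|\cdot\|$ for the Euclidean or spectral norm, and $q^{-1}$ for the delay. For filters $A=\sum_{k\ge0}a_kq^{-k}$ and $A'$, put $|A|_1=\sum|a_k|$, $(A,A')=\sum a_ka_k'$ and $|A|_2^2=(A,A)$. Filters commute, and
\[
\|Ax\|\le|A|_1\|x\|,\qquad |AA'|_2\le|A|_1|A'|_2 .
\]
A filter is \emph{stable} if $\sum\sqrt{k+1}\,|a_k|<\infty$; products of stable filters are stable. Let $\cP_k$ be the span of $q^{-1},\dots,q^{-k}$. The symbol $\lesssim$ hides a constant independent of $n$, and ``w.h.p.'' means with probability tending to one. A signal $s$ is \emph{persistently exciting} (PE) of order $k$ if w.h.p.\ $\|Ps\|^2\gtrsim n|P|_2^2$ for all $P\in\cP_k$.

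\section{Problem formulation}\label{s:2}

We observe $\{u(t),y(t),1\le t\le n\}$ from the single-input single-output system
\begin{equation}\label{e:bj}
y=G^ou+H^oe,\qquad G^o=B^o/F^o,\quad H^o=C^o/D^o .
\end{equation}
A model is given by $B\in\cP_{p_b}$, $C\in1+\cP_{p_c}$, $D\in1+\cP_{p_d}$ and $F\in1+\cP_{p_f}$. The vector $\theta$ collects their free coefficients, and the superscript $o$ marks true values. We write
\[
G=B/F,\quad H=C/D,\quad V=1/H,\quad W=G/H,\qquad p=p_b+p_f,\quad h=\lceil\log^2n\rceil .
\]
The ARX order $m\ge1$ is a deterministic function of $n$.

\subsection{Assumptions}

\begin{assum}[True model]\label{a:model}
The orders are known, and the roots of $C^o,D^o,F^o$ lie inside the unit circle. The pairs $(q^{p_b}B^o,q^{p_f}F^o)$ and $(q^{p_c}C^o,q^{p_d}D^o)$ are coprime, and $B^o\ne0$.
\end{assum}

This is the model assumption of \cite{Mu}. The condition $B^o\neq0$ is implicit there, since the last SD regression is excited only through $G^ou$.

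\begin{assum}[Noise]\label{a:noise}
The noise is adapted to a filtration $\{\mathscr F_t\}$, with $E(e(t)|\mathscr F_{t-1})=0$ and $E(e(t)^2|\mathscr F_{t-1})=\sigma^2>0$. The family $\{e(t)^2\}$ is uniformly integrable.
\end{assum}

\begin{assum}[Input]\label{a:input}
Each $u(t)$ is $\mathscr F_t$-measurable, and $\|u\|^2=O_p(n)$.
\end{assum}

Independent, identically distributed noise thus needs only zero mean and finite variance, and the form of the controller is unrestricted. We measure excitation by what remains of the input after linear filters of the noise are removed:
\begin{equation}\label{e:gamma}
\gamma_n=\min\big\{n^{-1}\|Pu-Ne\|^2:\ P\in\cP_p,\ |P|_2=1,\ \deg N\le2h\big\}.
\end{equation}

\begin{assum}[Excitation]\label{a:exc}
$1/\gamma_n=O_p(1)$.
\end{assum}

The last assumption is used only for the original SD estimator.

\begin{assum}[Linear loop]\label{a:lin}
We have $u=s+Le$, where $L$ is a stable filter and the sequence $s$ is independent of the sequence $e$. W.h.p.\ $\|Ps\|^2\lesssim n|P|_2^2$ for all $P$ of degree at most $m$. In addition, one of the following holds:
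\begin{enumerate}[(a)]
\item w.h.p.\ $\|Ps\|^2\gtrsim n|P|_2^2$ for all $P\in\cP_{2m}$;
\item $L=0$ and $s$ is PE of order $\dim\theta$.
\end{enumerate}
\end{assum}

Under Assumption~\ref{a:lin} we let $\mathscr F_t$ be generated by $s$ and $e(1),\dots,e(t)$. This preserves Assumption~\ref{a:noise} and makes Assumption~\ref{a:input} hold.

For comparison, the input assumption of \cite{Mu,WNSF} is $u=-Ky+r$, where $K$ is bounded on the unit circle and the closed-loop filters are stable. The reference $r$ is bounded and independent of $e$. Its sample autocovariances converge at the rate $\sqrt{\log n/n}$, uniformly in the lag, and its spectrum is bounded above and away from zero.

\begin{prop}\label{p:suff}
If $m\to\infty$ and $m^2\log n=o(n)$, the input assumption of \cite{Mu,WNSF} implies Assumption~\ref{a:lin}(a). Under Assumptions~\ref{a:noise} and \ref{a:input}, each of the following implies Assumption~\ref{a:exc}.
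\begin{enumerate}[(i)]
\item (Linear, possibly time-varying feedback.) $u=s+\mathcal Le$, where $\mathcal L$ is a deterministic causal linear operator that is bounded on $\ell^2$, and $s$ is independent of $e$ and PE of order $p$.
\item (Any controller with dither.) $u=u_0+z$, where $u_0(t)$ is a measurable function of $t$, $y(1),\dots,y(t)$ and $u(1),\dots,u(t-1)$. The $z(t)$ are independent and identically distributed, independent of $e$, with mean zero and variance $\sigma_z^2\in(0,\infty)$.
\end{enumerate}
\end{prop}

By (i), Assumption~\ref{a:lin} with $m\to\infty$ implies Assumption~\ref{a:exc}.

\subsection{Prediction error methods}

The prediction error is $\varepsilon(\theta)=Vy-Wu$, so $\varepsilon(\theta^o)=e$. Let $\Theta$ be a compact set that has $\theta^o$ in its interior and on which the roots of $C,D,F$ lie inside the unit circle. The estimator $\wh\theta_n^{\rm pem}$ is a global minimizer of $\|\varepsilon(\theta)\|$ over $\Theta$. Our algorithms do not use $\Theta$. Put $J(\theta)=-\partial\varepsilon(\theta)/\partial\theta^T$ and $\Psi=J(\theta^o)$. For a parameter direction $\delta$ with polynomials $\wt B,\wt C,\wt D,\wt F$, differentiation gives
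\begin{equation}\label{e:psi}
\Psi\delta=\frac{D^oP}{C^o(F^o)^2}\,u-\frac{Q}{C^oD^o}\,e,\qquad P=\wt BF^o-\wt FB^o,\quad Q=\wt DC^o-\wt CD^o .
\end{equation}

\begin{rem}
By coprimeness, $P$ ranges over all of $\cP_p$; see \eqref{e:syl}. Taking $Q=0$ shows that $n^{-1}\Psi^T\Psi$ can stay uniformly positive definite only if $u$ is PE of order $p$. In open loop this necessary condition already gives Assumption~\ref{a:exc}, by Proposition~\ref{p:suff}(i).
\end{rem}

\subsection{Asymptotically efficient two-step estimators}

A GN step maps $\theta$ to $\mathcal G(\theta)=\theta+(J^TJ)^{-1}J^T\varepsilon(\theta)$, where $J=J(\theta)$. We call $\wh\theta_n$ \emph{asymptotically equivalent to the PEM} if $\sqrt n(\wh\theta_n-\wh\theta_n^{\rm pem})=o_p(1)$. The next lemma is the classical one-step principle \cite[Section~5.7]{Vaart}, which we prove under the present assumptions.

\begin{lem}\label{l:gn}
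Let Assumptions~\ref{a:model}--\ref{a:exc} hold. The following are asymptotically equivalent to the PEM:
\begin{enumerate}[(i)]
\item one GN step from an estimator with error $o_p(n^{-1/4})$;
\item $\lceil\log_2\log n\rceil+1$ GN steps from a consistent estimator.
\end{enumerate}
Suppose in addition that the $e(t)$ are identically distributed, that $e(t)$ is independent of $\mathscr F_{t-1}$, and that $n^{-1}\Psi^T\Psi$ converges in probability to a constant matrix $M^o$. Then $M^o>0$ and
\begin{equation}\label{e:clt}
\sqrt n(\wh\theta_n^{\rm pem}-\theta^o)\to\mathcal N\big(0,\sigma^2(M^o)^{-1}\big)\quad\text{in distribution}.
\end{equation}
\end{lem}

For Gaussian noise the covariance in \eqref{e:clt} is the Cram\'er--Rao bound.

\section{Estimators of the auxiliary ARX model}\label{s:3}

Let $v_k^o,w_k^o$ be the coefficients of $V^o,W^o$, and put $d_m=\sum_{k>m}(|v_k^o|+|w_k^o|)$. If $\rho$ is the largest modulus of a root of $C^oF^o$, then $d_m=O(\varrho^m)$ for each $\varrho\in(\rho,1)$. For $\beta=(v,w)\in\cP_m\times\cP_m$, identified with its coefficient vector, let $X\beta=wu-vy$. With $\beta^o$ the truncated true coefficients,
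\begin{equation}\label{e:arx}
y=X\beta^o+\tau+e,\qquad\|\tau\|\le d_m(\|y\|+\|u\|).
\end{equation}
An estimate $\wh\beta=(\wh v,\wh w)$ gives $\wh V=1+\wh v$ and $\wh W=\wh w$. We use three rates:
\[
\mu_n=\frac1{\sqrt n}+\frac{m^{3/2}}n+d_m,\qquad\nu_n=\sqrt{\frac mn}+d_m,\qquad\eta_n=\sqrt{\frac{m\log n}n}+d_m .
\]

\subsection{Filtered signals in a linear loop}

The errors in the signals filtered by $\wh V$ and $\wh W$ have size $\nu_n$. Their correlations with a fixed signal are smaller, and to first order only these correlations enter SD.

\begin{lem}\label{l:arx}
Let Assumptions~\ref{a:model}, \ref{a:noise} and \ref{a:lin} hold, with $m\to\infty$ and $m=o(\sqrt n)$. Let $\wh\beta$ be any minimizer of $\|y-X\beta\|$, and let $\xi$ be one of $(\wh V-V^o)y$, $(\wh V-V^o)u$ and $(\wh W-W^o)u$. For fixed stable filters $A,A',A''$,
\[
\|\xi\|=O_p(\sqrt n\,\nu_n),\qquad\ip{A'u+A''e}{A\xi}=O_p(n\mu_n).
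\]
\end{lem}

\subsection{Innovations under general feedback}

The noise itself can be recovered without any excitation. The argument is that of Lai and Wei \cite{LaiWei}, applied at growing order as in \cite{HG}.

\begin{lem}\label{l:ridge}
Let Assumptions~\ref{a:model}--\ref{a:input} hold and $m\le n$. Put $\wh e=y-X(X^TX+I)^{-1}X^Ty$. Then $\|\wh e-e\|=O_p(\sqrt n\,\eta_n)$.
\end{lem}

\section{Sequentially decoupling estimators and their GN refinement}\label{s:4}

\subsection{Algorithms}

Each step below is a linear LS problem. If its solution is not unique, any measurable choice is allowed. The SD estimator $\wh\theta_n^{\rm sd}$ of \cite{Mu} is computed as follows.
\begin{enumerate}[(i)]
\item Minimize $\|y-X\beta\|$ to obtain $\wh V$ and $\wh W$.
\item Minimize $\|\wh Vy+(F-1)\wh Wu-B\wh Vu\|$ over $B,F$, and put $\wh G=\wh B/\wh F$.
\item Minimize $\|\wh Vy+(C-1)\wh Wu-D\wh Gu\|$ over $C,D$.
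\end{enumerate}
The ISD estimator $\wh\theta_n^{\rm isd}$ keeps only the residual of the ARX fit.
\begin{enumerate}[(i)]
\item Compute $\wh e$ as in Lemma~\ref{l:ridge}.
\item Minimize $\|Fy-Bu-N\wh e\|$ over $B$, $F$ and all polynomials $N$ of degree at most $h$. Put $\wh G=\wh B/\wh F$ and discard $\wh N$.
\item Minimize $\|D(y-\wh Gu)-C\wh e\|$ over $C,D$.
\end{enumerate}

\begin{rem}
Step (ii) of ISD rests on the identity $F^oy-B^ou-(F^oH^o)e=0$, which holds for every controller. It has no error term, so correlation between $u$ and $e$ causes no bias. The polynomial $N$ stands in for $F^oH^o$, and this separates the plant from the noise model.
\end{rem}

\subsection{Consistency and asymptotic efficiency}

\begin{thm}\label{t:sd}
Let Assumptions~\ref{a:model}, \ref{a:noise} and \ref{a:lin} hold, with $m\to\infty$ and $m=o(\sqrt n)$. Then
\[
\|\wh\theta_n^{\rm sd}-\theta^o\|=O_p\Big(\frac1{\sqrt n}+\frac{m^{3/2}}n+d_m\Big).
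\]
\end{thm}

By Proposition~\ref{p:suff}, this covers the setting of \cite[Theorem~1]{Mu}. There $m^{3+\epsilon}=o(n)$, so the bound $m/\sqrt n+d_m$ becomes $n^{-1/2}+d_m$. The SD estimator has the parametric rate whenever $m=O(n^{1/3})$ and $m\ge\log n/(2|\log\varrho|)$ for some $\varrho\in(\rho,1)$.

\begin{thm}\label{t:isd}
Let Assumptions~\ref{a:model}--\ref{a:input} hold, and suppose that $\eta_n\log n/\sqrt{\gamma_n}\to0$ in probability. Then ISD is consistent, and
\[
\sqrt{\gamma_n}\,\|\wh\theta_n^{\rm isd}-\theta^o\|=O_p\Big(\sqrt{\frac{m\log n}n}+d_m\Big).
\]
\end{thm}

Under Assumption~\ref{a:exc} the error is $O_p(\eta_n)$, provided that $m=o(n/\log^3n)$ and $d_m\log n\to0$. The excitation may also fade: with $m=h$, consistency holds as soon as $n\gamma_n/\log^5n\to\infty$ in probability.

\begin{thm}\label{t:gn}
Let Assumptions~\ref{a:model} and \ref{a:noise} hold. Each of the following is asymptotically equivalent to the PEM:
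\begin{enumerate}[(i)]
\item one GN step from SD, under Assumption~\ref{a:lin}, if $m\to\infty$, $m=o(\sqrt n)$ and $d_m=o(n^{-1/4})$;
\item one GN step from ISD, under Assumptions~\ref{a:input} and \ref{a:exc}, if $m=o(\sqrt n/\log n)$ and $d_m=o(n^{-1/4})$;
\item $\lceil\log_2\log n\rceil+1$ GN steps from ISD, under Assumptions~\ref{a:input} and \ref{a:exc}, if $m=o(n/\log^3n)$ and $d_m\log n\to0$.
\end{enumerate}
Under the additional conditions in Lemma~\ref{l:gn}, each has the limit law \eqref{e:clt}.
\end{thm}

The choice $m=\lceil\log^2n\rceil$ meets the order conditions in Theorems~\ref{t:sd} and \ref{t:gn} for every system, so $\rho$ need not be known.

\section{Illustrations}\label{s:5}

The examples in this section are analytical. We make no claim about finite-sample performance.

\subsection{Low-pass open-loop excitation}

Let $u$ be independent of $e$, stationary and Gaussian with mean zero. Let its spectral density be bounded and not almost everywhere zero, as for ideally low-pass filtered white noise. Each $n^{-1}\ip{q^{-i}u}{q^{-j}u}$, $0\le i,j\le m$, has variance $O(1/n)$ and bias $O(m/n)$. For $m=o(\sqrt n)$, the matrix of these entries is therefore within $o_p(1)$ of the Toeplitz covariance matrix. The latter has bounded norm and is positive definite at each fixed size. Hence Assumption~\ref{a:lin}(b) holds, and Theorems~\ref{t:sd} and \ref{t:gn}(i) apply however narrow the band is.

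\subsection{Saturated feedback and narrow-band references}

Suppose that an arbitrary controller acts through a saturation and that dither is then added. Assumption~\ref{a:input} holds automatically, and Proposition~\ref{p:suff}(ii) gives Assumption~\ref{a:exc}.

Next, take a stable loop $u=-Ky+r$ with $K$ bounded on the unit circle, and let $r$ be a sum of $\lceil p/2\rceil$ sinusoids with distinct frequencies in $(0,\pi)$. The filter $(1+KG^o)^{-1}$ has no zero on the unit circle, so Proposition~\ref{p:suff}(i) applies. Theorem~\ref{t:gn}(ii) covers both experiments. The original SD estimator can fail under such a narrow-band reference.

\begin{prop}\label{p:fail}
Let $y(t)=bu(t-1)+e(t)$ and $u(t)=y(t)+1$ for $t\ge1$, where $0<|b|<1$ and the $e(t)$ are independent standard normal variables. Take $p_b=1$, $p_c=p_d=p_f=0$ and $m=\lceil\log^2n\rceil$. Then Assumptions~\ref{a:model}--\ref{a:exc} hold, so ISD is consistent, but the SD estimate of $b$ converges in probability to $(b-1)/2\ne b$.
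\end{prop}

\section{Conclusions}\label{s:6}

For suitable ARX orders, the SD estimator has the parametric rate in linear loops with full-band excitation and in open loop with band-limited excitation. Using estimated innovations in place of the estimated ARX polynomials extends the approach to arbitrary causal feedback with bounded mean input power and excitation of order $p_b+p_f$. Three LS problems and one GN step then match the PEM asymptotically. We have not determined whether the term $m^{3/2}/n$ is sharp. Assumption~\ref{a:exc} also leaves out linear time-invariant loops that are identifiable only through the complexity of the controller.

\appendix
\section{Proofs of main results}

We first record some facts used in both appendices. By \eqref{e:bj}, the norms $\|e\|,\|u\|,\|y\|$ are $O_p(\sqrt n)$. When an inequality is asserted for a family of polynomials or parameters, its $O_p$ terms are uniform over that family.

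For $\wt B\in\cP_{p_b}$, $\wt C\in\cP_{p_c}$, $\wt D\in\cP_{p_d}$ and $\wt F\in\cP_{p_f}$,
\begin{equation}\label{e:syl}
|\wt B|_2+|\wt F|_2\lesssim|\wt BF^o-\wt FB^o|_2,\qquad|\wt C|_2+|\wt D|_2\lesssim|\wt DC^o-\wt CD^o|_2 .
\end{equation}
Indeed, if $\wt BF^o=\wt FB^o$, coprimeness forces $q^{p_f}F^o$ to divide $q^{p_f}\wt F$, which has lower degree in $q$. So $\wt F=0$ and $\wt B=0$. The first linear map is thus injective, and it is onto $\cP_p$ by a dimension count. The second is treated in the same way.

Lemma~\ref{l:noise} in Appendix~B gives, w.h.p.,
\begin{equation}\label{e:white}
\|Ne\|\gtrsim\sqrt n\,|N|_2\quad\text{whenever }\deg N\le2h .
\end{equation}
Fix $\varrho<1$. Let $P\in\cP_p$, and let $N$ be a filter whose coefficients of index $k>2h$ are bounded by $a\varrho^k$. Since $\varrho^h$ decays faster than any power of $n$, truncating $N$ and using \eqref{e:gamma} gives
\begin{equation}\label{e:exc}
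\sqrt{n\gamma_n}\,|P|_2\le\|Pu+Ne\|+a\,O_p(n^{-1}).
\end{equation}
Finally, by Cauchy's estimates there is $\varrho<1$ such that, uniformly on $\Theta$, the $k$th coefficients of $G,H,V,W$ and of their first two derivatives in $\theta$ are $O(\varrho^k)$. In particular, $|G-G^o|_1\lesssim|B-B^o|_2+|F-F^o|_2$ near $\theta^o$.

\subsection{Proof of Theorem~\ref{t:sd}}

We have $\nu_n^2\lesssim\mu_n\lesssim\nu_n\to0$. The input is PE of order $\dim\theta$, because $\|Pu\|^2\ge\|Ps\|^2+2\ip{Ps}{PLe}$ and each $\ip{q^{-i}s}{q^{-j}Le}$ is $O_p(\sqrt n)$. Put $\wt V=\wh V-V^o$ and $\wt W=\wh W-W^o$.

\subsubsection{The dynamic model}

Write the regressor matrix of step (ii) as $\wh\Phi=\Phi+\wt\Phi$, where $\Phi$ has the columns $-q^{-i}W^ou$ and $q^{-j}V^ou$. Since $F^oW^o=B^oV^o$, the residual at the true parameters is $e+\chi$, with
\[
\chi=\wt Vy+(F^o-1)\wt Wu-B^o\wt Vu .
\]
Lemma~\ref{l:arx} shows that $\|\wt\Phi\|$ and $\|\chi\|$ are $O_p(\sqrt n\nu_n)$, and that $\Phi^T\chi$ and $\wt\Phi^Te$ are $O_p(n\mu_n)$. Lemma~\ref{l:noise}(iii) gives $\Phi^Te=O_p(\sqrt n)$. Therefore
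\begin{equation}\label{e:score}
\wh\Phi^T(e+\chi)=O_p(\sqrt n+n\mu_n+n\nu_n^2)=O_p(n\mu_n).
\end{equation}
For a direction $\delta=(\wt F,\wt B)$ we have $F^oH^o\Phi\delta=(\wt BF^o-\wt FB^o)u$. By \eqref{e:syl} and persistent excitation, w.h.p.\ $\|\Phi\delta\|\gtrsim\sqrt n\|\delta\|$ for all $\delta$. The same holds for $\wh\Phi$, as $\nu_n\to0$. The estimation error $(\wh\Phi^T\wh\Phi)^{-1}\wh\Phi^T(e+\chi)$ is thus $O_p(\mu_n)$.

\subsubsection{The noise model}

It follows that $\|(\wh G-G^o)u\|=O_p(\sqrt n\mu_n)$. In step (iii), let $\Phi$ have the columns $-q^{-i}W^ou$ and $q^{-j}G^ou$. Since $C^oW^o=D^oG^o$, the residual at the true parameters is $e+\chi$, now with
\[
\chi=\wt Vy+(C^o-1)\wt Wu-D^o(\wh G-G^o)u .
\]
Every term of $\wh\Phi^T(e+\chi)$ that contains $\wh G-G^o$ is $O_p(n\mu_n)$ by the Cauchy--Schwarz inequality. The others are bounded as before, so \eqref{e:score} holds again. For $\delta=(\wt C,\wt D)$ we have $C^oF^o\Phi\delta=B^o(\wt DC^o-\wt CD^o)u$. The polynomial acting on $u$ lies in $\cP_{\dim\theta}$ and depends injectively on $\delta$, because $B^o\ne0$. So w.h.p.\ $\|\wh\Phi\delta\|\gtrsim\sqrt n\|\delta\|$, and the error is $O_p(\mu_n)$. \qed

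\subsection{Proof of Theorem~\ref{t:isd}}

Since $\gamma_n\le\|u\|^2/n=O_p(1)$, the hypothesis implies $\sqrt h\,\eta_n\to0$. In particular, Lemma~\ref{l:ridge} applies.

\subsubsection{The dynamic model}

Let $N^o$ be $F^oH^o$ truncated at degree $h$. The residual of step (ii) at $(B^o,F^o,N^o)$ is
\[
\varpi=(F^oH^o-N^o)e+N^o(e-\wh e),\qquad\|\varpi\|=O_p(\sqrt n\,\eta_n).
\]
Put $\wt B=\wh B-B^o$, $\wt F=\wh F-F^o$, $\wt N=\wh N-N^o$ and $\Delta=|\wt B|_2+|\wt F|_2$. The vector $\wt Fy-\wt Bu-\wt N\wh e$ is minus the orthogonal projection of $\varpi$ onto the span of the regressors. Hence
\begin{equation}\label{e:basic}
\|\wt Fy-\wt Bu-\wt N\wh e\|=O_p(\sqrt n\,\eta_n).
\end{equation}
Moreover,
\begin{equation}\label{e:pert}
\|\wt N(\wh e-e)\|\le\sqrt{h+1}\,|\wt N|_2\|\wh e-e\|=O_p(\sqrt{nh}\,\eta_n)|\wt N|_2 .
\end{equation}
By \eqref{e:white} and \eqref{e:pert}, w.h.p.\ $\|\wt N\wh e\|\gtrsim\sqrt n|\wt N|_2$. Then \eqref{e:basic} gives $|\wt N|_2\le O_p(1)(\eta_n+\Delta)$. Using \eqref{e:pert} to replace $\wh e$ by $e$ in \eqref{e:basic}, we obtain
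\[
\|\wt Fy-\wt Bu-\wt Ne\|\le O_p(\sqrt n)\big(\eta_n+\sqrt h\,\eta_n\Delta\big).
\]
By \eqref{e:bj},
\[
F^o(\wt Fy-\wt Bu-\wt Ne)=(\wt FB^o-\wt BF^o)u+(F^o\wt FH^o-F^o\wt N)e .
\]
For large $n$ the degree of $F^o\wt N$ is at most $2h$. The $k$th coefficient of $F^o\wt FH^o$ is $O(\Delta\varrho^k)$. Thus \eqref{e:exc} and \eqref{e:syl} yield
\[
\sqrt{\gamma_n}\,\Delta\le O_p(1)\big(\eta_n+\sqrt h\,\eta_n\Delta\big).
\]
Since $\sqrt h\,\eta_n/\sqrt{\gamma_n}=o_p(1)$, the last term can be absorbed on the left. Hence $\sqrt{\gamma_n}\Delta=O_p(\eta_n)$ and $\Delta=o_p(1)$.

\subsubsection{The noise model}

The signal $x=y-\wh Gu$ satisfies $\|x-H^oe\|\le O_p(\sqrt n)\Delta$. So the residual $D^ox-C^o\wh e$ has norm at most $O_p(\sqrt n)(\eta_n+\Delta)$. By the projection argument above, the same bound holds for $\wt Dx-\wt C\wh e$, where $\wt C=\wh C-C^o$ and $\wt D=\wh D-D^o$. Put $\Delta'=|\wt C|_2+|\wt D|_2$. By \eqref{e:white} and \eqref{e:syl}, w.h.p.
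\[
|D^o|_1\|\wt Dx-\wt C\wh e\|\ge\|(\wt DC^o-\wt CD^o)e\|-o_p(\sqrt n)\Delta'\gtrsim\sqrt n\,\Delta' .
\]
Therefore $\Delta'\le O_p(1)(\eta_n+\Delta)$. As $\gamma_n=O_p(1)$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{t:gn}}

In case (i), Assumptions~\ref{a:input} and \ref{a:exc} hold by Section~2.1, and $\mu_n=o(n^{-1/4})$. In case (ii), $\eta_n=o(n^{-1/4})$. In case (iii), $\eta_n\log n\to0$. Apply Theorem~\ref{t:sd} or Theorem~\ref{t:isd}, and then Lemma~\ref{l:gn}. \qed

\subsection{Proof of Proposition~\ref{p:suff}}

In the setting of \cite{Mu,WNSF}, put $S=(1+KG^o)^{-1}$, $s=Sr$ and $L=-KSH^o$. For $0\le i,j\le3m$, the number $n^{-1}\ip{q^{-i}r}{q^{-j}r}$ differs from the limiting autocovariance by $O(\sqrt{\log n/n}+m/n)=o(1/m)$. The spectral bounds then give $\|Pr\|^2\asymp n|P|_2^2$ for $\deg P\le3m$. The upper bound on $\|Ps\|$ follows. For the lower bound, note that $\kappa=\inf_\omega|S(e^{i\omega})|>0$. Let $S_0$ be a fixed truncation of $S$ with $|S-S_0|_1\le\epsilon$. For $P\in\cP_{2m}$,
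\[
\|Ps\|\ge\|PS_0r\|-\epsilon\|Pr\|,\qquad|PS_0|_2\ge(\kappa-\epsilon)|P|_2 .
\]
Since $\deg PS_0\le3m$ for large $n$, a small $\epsilon$ proves Assumption~\ref{a:lin}(a).

For the second assertion, put $z=s$ in case (i). In both cases $z$ is independent of $e$ and $\|z\|^2=O_p(n)$. We claim that
\[
\Xi=\big[n^{-1}\ip{q^{-j}z}{q^{-k}u}\big]_{1\le j,k\le p}\quad\text{satisfies}\quad\|\Xi^{-1}\|=O_p(1).
\]
In case (i), conditioning on $s$ shows that $\Xi$ is within $O_p(n^{-1/2})$ of the normalized Gram matrix of $q^{-1}s,\dots,q^{-p}s$. In case (ii), consider the filtration generated by all of $e$ and by $z(1),\dots,z(t)$. Both $u_0$ and $q^{-1}u$ are predictable for it. Lemma~\ref{l:noise}, with $z$ as the noise, shows that $\Xi_{jk}\to0$ for $k>j$ and $\Xi_{jj}\to\sigma_z^2$ in probability. All entries are $O_p(1)$, so $\det\Xi\to\sigma_z^{2p}$ in probability, and the claim follows.

Let $(P,N)$ attain the minimum in \eqref{e:gamma}, and let $\pi$ be the coefficient vector of $P$. Then $\|Ne\|=O_p(\sqrt n)$, so $|N|_2=O_p(1)$ by \eqref{e:white}. Conditioning on $z$ and using Lemma~\ref{l:noise}(ii), we get $\ip{q^{-j}z}{Ne}=O_p(\sqrt{nh})$. Writing $Pu=(Pu-Ne)+Ne$ now gives
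\[
1\le\|\Xi^{-1}\|\,\|\Xi\pi\|\le O_p(1)\sqrt{\gamma_n}+O_p(\sqrt{h/n}).
\]
Hence $1/\gamma_n=O_p(1)$. \qed

\subsection{Proof of Proposition~\ref{p:fail}}

Let $r$ be the unit step and $A=1/(1-bq^{-1})$. Then $u=A(r+e)$, and Assumption~\ref{a:exc} follows from Proposition~\ref{p:suff}(i). With $g=w-v-bq^{-1}$, the ARX residual is $e-vr-gu$, and $(v,g)$ ranges over $\cP_m\times\cP_m$. The signal $vr$ can take arbitrary values at $t=2,\dots,m$, and an arbitrary constant value $\sum_kv_k$ for $t>m$. So $\wh g$ and $\sum_k\wh v_k$ are the coefficients of the regression of $e(t)$ on $u(t-1),\dots,u(t-m)$ and $1$ over $t>m$, while
\begin{equation}\label{e:interp}
\wh v_1+\dots+\wh v_{t-1}=e(t)-(\wh gu)(t),\qquad2\le t\le m .
\end{equation}

Center the lagged inputs at $1/(1-b)$. The normalized Gram matrix of this regression is then within $O_p(m/\sqrt n)$ of the block-diagonal matrix formed by $1$ and the stationary covariance matrix of $m$ lags of $Ae$. The eigenvalues of that matrix are at least $1/4$. The regressors are predictable, so the centered coefficient vector is $O_p(\sqrt{m/n})$. Hence $|\wh g|_1$ and $\sum_k\wh v_k$ are $O_p(m/\sqrt n)$. Put $\nabla=1-q^{-1}$ and $Z=\sum_{k=1}^{m-1}e(k+1)q^{-k}$. Then \eqref{e:interp} gives
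\[
|\wh V-\nabla Z|_2=O_p(1),\qquad\|\wh Vr\|^2=O_p(n)=o_p(nm).
\]
For fixed stable $A_1,A_2$, Lemma~\ref{l:noise} and the law of large numbers for the coefficients of $Z$ yield
\[
(nm)^{-1}\ip{A_1\wh Ve}{A_2\wh Ve}=m^{-1}(A_1\nabla Z,A_2\nabla Z)+o_p(1)=(A_1\nabla,A_2\nabla)+o_p(1).
\]
Step (ii) of SD therefore gives, in probability,
\[
\wh b-b=\frac{\ip{q^{-1}\wh Vu}{\wh Ve}}{\|q^{-1}\wh Vu\|^2}\to\frac{(q^{-1}A\nabla,\nabla)}{|A\nabla|_2^2}=\frac{-1}{2/(1+b)} .
\]
Thus $\wh b\to(b-1)/2$. \qed

\section{Proofs of auxiliary lemmas}

\begin{lem}\label{l:noise}
Let Assumption~\ref{a:noise} hold.
\begin{enumerate}[(i)]
\item $\wh\sigma^2=\|e\|^2/n$ converges to $\sigma^2$ in probability.
\item Fix finitely many stable filters $A_j$, and let $1\le k\le\sqrt n$. Let $\cE$ have the columns $q^{-i}A_je$, $0\le i\le k$, and let $\cT$ be the Gram matrix of the filters $q^{-i}A_j$ for $(\cdot,\cdot)$. Then, for deterministic $a\in\mathbb R^n$,
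\[
\|\cT\|\lesssim1,\qquad E\|\cE^Ta\|^2\lesssim k\|a\|^2,\qquad\|n^{-1}\cE^T\cE-\wh\sigma^2\cT\|=O_p(k/\sqrt n).
\]
\item If $x$ is predictable, $\|x\|^2=O_p(n)$ and $0<\varrho<1$, then $\sum_{k\ge0}\varrho^k|\ip{q^{-k}x}{e}|=O_p(\sqrt n)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Split $e(t)^2$ according to whether it exceeds a fixed level, and center both parts conditionally. The average of the bounded parts has variance $O(1/n)$. By uniform integrability, the average of the other parts is uniformly small in $L^1$ when the level is large.

(ii) The first two bounds follow from $|AP|_2\le|A|_1|P|_2$ and $E\ip{a}{Ae}^2\le\sigma^2|A|_1^2\|a\|^2$. Each entry of $\cE^T\cE$ is a quadratic form $e^TMe$ with $\|M\|\lesssim1$. Its off-diagonal part is a sum of martingale differences, with second moment $\sigma^4\sum_{t'<t}(M_{tt'}+M_{t't})^2\lesssim n$. These parts together form a matrix of Frobenius norm $O_p(k\sqrt n)$. Let $\mathbf a_l$ be the vector of the $l$th coefficients of the filters $q^{-i}A_j$. The diagonal parts form the matrix
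\[
n\wh\sigma^2\cT-\sum_{t=1}^ne(t)^2\sum_{l>n-t}\mathbf a_l\mathbf a_l^T .
\]
The subtracted matrix is positive semidefinite. By stability, its expected trace is at most $\sigma^2\sum_ll\|\mathbf a_l\|^2\lesssim k^2\le k\sqrt n$.

(iii) Replace $x(t)$ by zero from the first time that $\sum_{j\le t}x(j)^2>an$. The new signal is predictable, and each of the inner products has second moment at most $\sigma^2an$. For large $a$ the replacement changes nothing outside an event of small probability. Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{l:gn}}

\emph{Information.} Apply the filter $C^o(F^o)^2/D^o$ to \eqref{e:psi} and use \eqref{e:exc}. Then apply $C^oD^o$ to \eqref{e:psi} and use \eqref{e:white}. W.h.p.\ this gives
\[
\sqrt{n\gamma_n}|P|_2\lesssim\|\Psi\delta\|+O_p(n^{-1})\|\delta\|,\qquad\sqrt n|Q|_2\lesssim\|\Psi\delta\|+\|u\||P|_2 .
\]
By \eqref{e:syl} and Assumption~\ref{a:exc}, $\|(\Psi^T\Psi)^{-1}\|=O_p(1/n)$. By Lemma~\ref{l:noise}(iii), $\zeta_n=(\Psi^T\Psi)^{-1}\Psi^Te$ is $O_p(n^{-1/2})$.

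\emph{GN steps.} Let $\theta$ lie in a fixed ball in $\Theta$ around $\theta^o$, and put $x=\|\theta-\theta^o\|$ and $J=J(\theta)$. The uniform coefficient bounds, Taylor's formula and Lemma~\ref{l:noise}(iii), applied to $q^{-1}y$ and $q^{-1}u$, give
\[
\|J-\Psi\|+\|(J-\Psi)^Te\|\le O_p(\sqrt n)\,x,\qquad\|\varepsilon(\theta)+J(\theta-\theta^o)-e\|\le O_p(\sqrt n)\,x^2 .
\]
Also $\mathcal G(\theta)-\theta^o=(J^TJ)^{-1}J^T[\varepsilon(\theta)+J(\theta-\theta^o)]$. So for each $\epsilon>0$ there is $K_0\ge1$ such that, with probability at least $1-\epsilon$ for large $n$, we have $\|\zeta_n\|\le K_0n^{-1/2}$ and
\begin{equation}\label{e:gn}
\|\mathcal G(\theta)-\theta^o-\zeta_n\|\le K_0(x^2+xn^{-1/2})\quad\text{whenever }x\le1/K_0 .
\end{equation}
Thus one step from an estimator with error $o_p(n^{-1/4})$ gives $\theta^o+\zeta_n+o_p(n^{-1/2})$.

For (ii), let $z_j$ be $2K_0$ times the norm of the error after $j$ steps. By \eqref{e:gn}, $z_{j+1}\le\max(z_j^2,8K_0^2n^{-1/2})$ as long as $z_j\le1$. W.h.p.\ $z_0\le1/3$, and then induction gives $z_j\le\max(3^{-2^j},8K_0^2n^{-1/2})$ for large $n$. After $\lceil\log_2\log n\rceil$ steps the error is $O_p(n^{-1/2})$. One further step gives the same expansion as in (i).

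\emph{The PEM.} Put $\chi(\theta)=\varepsilon(\theta)-e=(V-V^o)y-(W-W^o)u$. Both filters are strictly causal, so Lemma~\ref{l:noise}(iii) gives $\sup_\Theta|\ip{\chi(\theta)}e|=O_p(\sqrt n)$. At $\theta=\wh\theta_n^{\rm pem}$ we therefore have $\|\chi\|^2\le-2\ip\chi e=O_p(\sqrt n)$. Now
\[
H\chi=(G^o-G)u+(H^o-H)e .
\]
Apply $FF^o$ and use \eqref{e:exc} and \eqref{e:syl}. This shows that $(B,F)\to(B^o,F^o)$ in probability, and hence that $\|(H^o-H)e\|=o_p(\sqrt n)$. Apply $DD^o$ to the latter signal and use \eqref{e:white} and \eqref{e:syl} to get $(C,D)\to(C^o,D^o)$.

So w.h.p.\ the PEM estimate is an interior minimizer, and thus a fixed point of $\mathcal G$. Then \eqref{e:gn} shows first that its error is $O_p(n^{-1/2})$, and next that it equals $\theta^o+\zeta_n+O_p(n^{-1})$. This proves (i) and (ii).

\emph{Limit law.} The information bound gives $M^o>0$. Let $\psi(t)^T$ be the rows of $\Psi$; they are predictable. For every $a\in(0,1]$ we have $n^{-1}\sum_{t\le an}\|\psi(t)\|^2\to a\operatorname{tr}M^o$ in probability. Hence $\max_{t\le n}\|\psi(t)\|^2=o_p(n)$. The conditional law of $e(t)$ is fixed, so the array $n^{-1/2}\psi(t)e(t)$ satisfies the conditional Lindeberg condition. Its conditional covariance tends to $\sigma^2M^o$. After stopping as in Lemma~\ref{l:noise}(iii), the martingale central limit theorem \cite[Corollary~3.1]{HH} gives $n^{-1/2}\Psi^Te\to\mathcal N(0,\sigma^2M^o)$, and \eqref{e:clt} follows. \qed

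\subsection{Proof of Lemma~\ref{l:arx}}

Condition on a realization of $s$ that satisfies the inequalities in Assumption~\ref{a:lin}. This does not change the law of $e$, and all bounds below are uniform over such realizations.

\emph{A prediction seminorm.} For $\beta=(v,w)$ we have $X\beta=(w-vG^o)s+T_\beta e$, where $T_\beta=(w-vG^o)L-vH^o$. Define
\[
\|\beta\|_*^2=n^{-1}\|(w-vG^o)s\|^2+\sigma^2|T_\beta|_2^2 .
\]
We claim that
\begin{equation}\label{e:coer}
|v|_2+n^{-1/2}(\|vs\|+\|ws\|)\lesssim\|\beta\|_*,\qquad\text{and in case (a) also }|w|_2\lesssim\|\beta\|_* .
\end{equation}
In case (a), $F^ow-B^ov\in\cP_{2m}$ for large $n$, so $\sqrt n|F^ow-B^ov|_2\lesssim\|F^o(w-vG^o)s\|\lesssim\sqrt n\|\beta\|_*$. This bounds, in turn, $|w-vG^o|_2$, $|vH^o|_2$, $|v|_2$ and $|w|_2$. In case (b), $T_\beta=-vH^o$, which bounds $|v|_2$. In both cases $\|vs\|\lesssim\sqrt n|v|_2$ and $\|ws\|\le\|(w-vG^o)s\|+|G^o|_1\|vs\|$. This proves \eqref{e:coer}.

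\emph{Gram matrices.} Let $\Lambda\beta$ be $Avy$, $Avu$ or $Awu$, according to the choice of $\xi$, and put $\phi=A'u+A''e$. By \eqref{e:coer}, $X$ and $\Lambda$ vanish on the null space of $\|\cdot\|_*$. Choose a basis $\beta_1,\dots,\beta_{m'}$, $m'\le2m$, that is orthonormal for $\|\cdot\|_*$ modulo this null space.

The signals $X\beta_i$, $\Lambda\beta_i$ and $\phi$ are the columns of a matrix $\mathcal A+\cE M$. Here $\cE$ is as in Lemma~\ref{l:noise}(ii) with $k=m$, and $\mathcal A$ and $M$ are deterministic. The matrix $\mathcal A$ contains the parts driven by $s$. Apart from one entry for $\phi$, the nonzero entries of $M$ are coefficients of the $v_i$ and, only in case (a), of the $w_i$. Thus \eqref{e:coer} gives $\|\mathcal A\|\lesssim\sqrt n$ and $\|M\|\lesssim1$. As $\mathcal A$ has $O(m)$ columns, Lemma~\ref{l:noise}(ii) gives $\|\cE^T\mathcal A\|=O_p(m\sqrt n)$. The normalized Gram matrix of these signals therefore equals
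\[
n^{-1}\mathcal A^T\mathcal A+\wh\sigma^2M^T\cT M+O_p(m/\sqrt n).
\]
Put $\vartheta=\wh\sigma^2-\sigma^2=o_p(1)$. Reading off the blocks, we obtain $\|[\Lambda\beta_1,\dots,\Lambda\beta_{m'}]\|=O_p(\sqrt n)$ and
\begin{align}
\Sigma=\big[n^{-1}\ip{X\beta_i}{X\beta_j}\big]_{i,j}&=I+\vartheta\Gamma+O_p(m/\sqrt n),\label{e:Sig}\\
\big[n^{-1}\ip\phi{\Lambda\beta_i}\big]_i&=f_1+\wh\sigma^2f_2+O_p(m/\sqrt n).\label{e:f}
\end{align}
Here $\Gamma=[(T_{\beta_i},T_{\beta_j})]$, $f_1$ and $f_2$ are deterministic, with $\|\Gamma\|\le\sigma^{-2}$ and $\|f_1\|+\|f_2\|\lesssim1$.

\emph{Normal equations.} Let $\alpha$ be the coordinate vector of $\wh\beta-\beta^o$. By \eqref{e:arx}, $\Sigma\alpha=g+g'$, where $g_i=n^{-1}\ip{X\beta_i}e$ and $\|g'\|\le\|\Sigma\|^{1/2}\|\tau\|/\sqrt n=O_p(d_m)$. The signal $X\beta$ is predictable, and $E\|X\beta\|^2\le n\|\beta\|_*^2$. Hence
\begin{equation}\label{e:g}
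E(f^Tg)^2\le\sigma^2\|f\|^2/n\quad\text{for every deterministic }f .
\end{equation}
It follows that $\|g\|=O_p(\sqrt{m/n})$. By \eqref{e:Sig}, $\|\alpha\|=O_p(\nu_n)$ and
\[
\alpha=(I+\vartheta\Gamma)^{-1}g+O_p(d_m+m\nu_n/\sqrt n)=(I+\vartheta\Gamma)^{-1}g+O_p(\mu_n).
\]
Without higher moments $\vartheta$ may tend to zero arbitrarily slowly, so we expand in powers of this scalar. On the event $|\vartheta|\le\sigma^2/2$,
\[
|f^T(I+\vartheta\Gamma)^{-1}g|\le\sum_{j\ge0}(\sigma^2/2)^j|f^T\Gamma^jg| .
\]
By \eqref{e:g}, the right side has expectation at most $2\sigma\|f\|/\sqrt n$. So $f_1^T\alpha$ and $f_2^T\alpha$ are $O_p(\mu_n)$. With \eqref{e:f} we conclude that
\[
\ip\phi{\Lambda(\wh\beta-\beta^o)}=O_p(n\mu_n),\qquad\|\Lambda(\wh\beta-\beta^o)\|=O_p(\sqrt n\nu_n).
\]
Finally, $A\xi$ differs from $\Lambda(\wh\beta-\beta^o)$ by a truncation term of norm $O_p(\sqrt nd_m)$. This proves the second assertion, and $A=1$ gives the first. \qed

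\subsection{Proof of Lemma~\ref{l:ridge}}

Put $R=X^TX+I$. By \eqref{e:arx}, $\wh e-e=\tau-XR^{-1}(X^Te+X^T\tau-\beta^o)$. Since $\|XR^{-1/2}\|\le1$ and $\|R^{-1/2}\|\le1$,
\[
\|\wh e-e\|\le2\|\tau\|+\|\beta^o\|+\|R^{-1/2}X^Te\| .
\]
The first two terms are $O_p(\sqrt nd_m+1)$.

Let $x(t)^T$ be the rows of $X$. Replace $x(t)$ by zero from the first time that $\sum_{j\le t}\|x(j)\|^2>n^3$. This preserves predictability, and w.h.p.\ it changes nothing, because the full sum is $O_p(mn)$. Put
\[
R_t=I+\sum_{j\le t}x(j)x(j)^T,\qquad S_t=\sum_{j\le t}x(j)e(j),\qquad Q_t=S_t^TR_t^{-1}S_t .
\]
The matrix $R_t$ is predictable, and $x(t)^TR_t^{-1}x(t)=1-\det R_{t-1}/\det R_t$. Hence
\[
E(Q_t|\mathscr F_{t-1})=S_{t-1}^TR_t^{-1}S_{t-1}+\sigma^2x(t)^TR_t^{-1}x(t)\le Q_{t-1}+\sigma^2\log\frac{\det R_t}{\det R_{t-1}} .
\]
Summing gives $EQ_n\le2m\sigma^2\log(1+n^3)$. So $\|R^{-1/2}X^Te\|^2=O_p(m\log n)$. \qed

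\end{document}
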